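# Distributed Fictitious Play for Multi-Agent Systems with Persistently Different Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network repeatedly play a game whose payoffs depend on an unknown state. Eksin and Ribeiro proved that distributed fictitious play approaches the Nash equilibria of a potential game when the beliefs on the state converge quickly to a common limit. If the beliefs remain different, the limit game need not have a potential, and existing results guarantee only approximate equilibrium. This paper proves exact convergence without agreement. It suffices that the curl of the limit game, which measures its failure to be a potential game, stays below an explicit multiple of its error-bound constant. The condition holds in every potential game, and its linear dependence on that constant is optimal. Near a regular potential game, every run converges to a single exact equilibrium, at rate $1/t$ when learning and communication are fast. If the beliefs drift slowly and never converge, play tracks the moving equilibria. For an arbitrary potential game with random action costs, disagreement of size $\delta$ is tolerated with probability $1-O(\sqrt\delta)$.

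## I. Introduction

The system studied here consists of agents with aligned interests, an uncertain state that affects their payoffs, and a communication network. Each agent holds a belief on the state, estimates how often the others have used each action, and best responds. The beliefs need not merge. Agents may collect only finitely many private signals, or a quantized consensus protocol may stop short of agreement. We ask whether play still converges to an equilibrium in that case.

With complete information, fictitious play approaches the equilibrium set of every potential game [1]. Swenson, Kar and Xavier [2] gave a networked version. The main theorem of Eksin and Ribeiro [3, Theorem 2] adds an uncertain state. It assumes a fixed strongly connected network and beliefs that converge to a common limit at rate $O(\log t/t)$. Time-varying networks are treated in [4]. The robustness theorems of Leslie and Collins [5] and of Swenson, Kar, Xavier and Leslie [6] remove the need for a rate. In these applications to potential games, all agents must ultimately face the same potential.

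Lasting disagreement leads instead to a near-potential game. Candogan, Ozdaglar and Parrilo [7] showed that fictitious play in such a game approaches a set on which a nearby potential is large. With finitely many equilibria, it approaches a neighborhood of one of them. Aydın, Arefizadeh and Eksin [8], [9] obtained distributed counterparts. The radius of these neighborhoods depends on the perturbation and does not shrink with time. Exact convergence is known in nondegenerate two-player ordinal potential games for continuous-time or alternating updates [10], [11]. In regular exact potential games, continuous-time play converges at rate $1/t$ from almost every initial condition [12].

We prove exact convergence for any number of agents, simultaneous discrete-time updates, and every initial condition and tie-breaking rule. The target is the equilibrium set of the game in which each agent uses its own limit belief (Section II). An explicit inequality on this game guarantees convergence (Theorem 1). It is automatic when the limits agree, so the theorem contains [3, Theorem 2].

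Regular potential games tolerate a positive amount of disagreement, and near them the beliefs need not converge at all (Theorem 2). Small random action costs give every potential game a quantified tolerance (Theorem 3). Section V shows that the inequality has the right order, and that for two agents regularity is necessary for robust convergence to a point.

The main step is to replace the potential. A nearby potential can decrease along the play close to an equilibrium, which is why earlier arguments stop at a neighborhood. We integrate the payoff field separately from each equilibrium and take the maximum of these functions, suitably shifted.

**Notation:** $\triangle(Y)$ is the set of probability distributions on $Y$, and $\mathrm{TV}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$. We write $\|\cdot\|$ for the Euclidean or operator norm, $d(x,K)$ for the distance to a set, and $\sigma_{\min}$ for the least singular value. The letter $C$ denotes constants that may change between occurrences.

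## II. Equilibrium Behavior of Multi-Agent Systems with Different Beliefs

There are $n\ge2$ agents, each with action set $\mathcal A=\{1,\dots,m\}$, where $m\ge2$. Agent $i$ receives $u_i(a,\theta)$ at the profile $a\in\mathcal A^n$ and state $\theta\in\Theta$. Payoffs are measurable, and we take their finiteness in the uniform sense $|u_i|\le U$, as the Lipschitz estimate in [3] also requires.

The mixed profiles form the polytope $X=\triangle(\mathcal A)^n\subset\mathbb R^{nm}$. Its diameter is $D=\sqrt{2n}$, and its tangent space is $\mathcal T=\{v:\sum_kv_{ik}=0\text{ for all }i\}$.

Given beliefs $\mu_1,\dots,\mu_n\in\triangle(\Theta)$, let $\Gamma(\mu_1,\dots,\mu_n)$ be the game in which agent $i$ has payoff $\int u_i(a,\theta)\,d\mu_i$. We write $\Gamma(\mu)$ when all beliefs equal $\mu$. The belief of $i$ at time $t$ is $\mu_{it}$, and $\Gamma_t:=\Gamma(\mu_{1t},\dots,\mu_{nt})$.

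A game $G=(G_1,\dots,G_n)$ is a *potential game* if one function $u:\mathcal A^n\to\mathbb R$ satisfies
$$G_i(k,a_{-i})-G_i(l,a_{-i})=u(k,a_{-i})-u(l,a_{-i})$$
for all $i,k,l,a_{-i}$. In [3] each state defines a potential game. Then $\Gamma(\mu)$ is a potential game, but $\Gamma(\mu_1,\dots,\mu_n)$ generally is not.

For any game $G$, let $\|G\|_\infty=\max_{i,a}|G_i(a)|$ and extend the payoffs multilinearly. The payoff field and the Nash gap are
$$F_{ik}(x)=G_i(k,x_{-i}),\qquad \gamma(x)=\max_{y\in X}\langle F(x),y-x\rangle. \tag{1}$$
The Nash equilibria form the set $K(G)=\{x\in X:\gamma(x)=0\}$. Let $N(G)\le\infty$ be their number. The *sharpness* of $G$ is its error-bound constant
$$\kappa(G)=\inf_{x\in X\setminus K(G)}\frac{\gamma(x)}{d(x,K(G))}. \tag{2}$$
With $F'$ the Jacobian of $F$, put $\Omega_x(v,w)=\langle F'(x)v,w\rangle-\langle F'(x)w,v\rangle$. The *curl* of $G$ is
$$\omega(G)=\max\{|\Omega_x(v,w)|:x\in X,\ v,w\in\mathcal T,\ \|v\|=\|w\|=1\}. \tag{3}$$

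The curl is a seminorm on games. It vanishes on potential games, because there $F$ agrees along $\mathcal T$ with the gradient of $u$. Multilinearity gives $|\langle F'(x)v,w\rangle|\le\|G\|_\infty\|v\|_1\|w\|_1$. Hence, for every potential game $G^0$,
$$\omega(G)\le2mn\,\|G-G^0\|_\infty. \tag{4}$$
In particular, if $\Gamma(\mu)$ is a potential game and $\mathrm{TV}(\mu_i,\mu)\le\delta$ for all $i$, then $G=\Gamma(\mu_1,\dots,\mu_n)$ satisfies
$$\|G-\Gamma(\mu)\|_\infty\le2U\delta,\qquad\omega(G)\le4mnU\delta. \tag{5}$$

**Remark 1.** At an equilibrium of $\Gamma(\mu_1,\dots,\mu_n)$, each agent is correct about the strategies of the others and acts optimally under its own belief. When the beliefs coincide, this is the solution concept of [3]. As there, an equilibrium need not maximize the global objective.

## III. Distributed Fictitious Play in Games with Small Curl

We use the histogram-sharing algorithm of [3] and let its weights vary with time. Let $\Psi(k)$ be the unit vector of action $k$, and apply $\Psi$ to profiles componentwise. The empirical frequencies $f_t=(f_{it})_i\in X$ evolve by
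$$f_{t+1}=f_t+\frac1t\big(\Psi(a_t)-f_t\big),\qquad t\ge1. \tag{6}$$
Agent $i$ holds an estimate $\nu^i_{jt}\in\triangle(\mathcal A)$ of $f_{jt}$ for each $j\ne i$. It plays and updates according to
$$a_{it}\in\arg\max_{k\in\mathcal A}\int u_i(k,\nu^i_{-it},\theta)\,d\mu_{it}, \tag{7}$$
$$\nu^i_{j,t+1}=w^i_{jj,t}\,f_{j,t+1}+\sum_{l\ne j}w^i_{jl,t}\,\nu^l_{jt}. \tag{8}$$
The weights $w^i_{jl,t}$ are nonnegative and sum to one over $l$. They vanish unless $l=i$ or agent $i$ hears from $l$ at time $t$. A *run* is any sequence satisfying (6)–(8), with arbitrary initial values and tie-breaking.

The network enters the analysis only through the mean age of the estimates, defined by
$$\tau^i_{j1}=0,\qquad\tau^i_{j,t+1}=\sum_{l\ne j}w^i_{jl,t}(\tau^l_{jt}+1),\qquad\tau_t=\max_{i\ne j}\tau^i_{jt}.$$
The error at time $t$ relative to a game $G$ is
$$e_t(G)=\|\Gamma_t-G\|_\infty+\frac{1+\tau_t}{t}. \tag{9}$$

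### A. Convergence

We make one assumption on communication and one on learning.

**Assumption 1.** The ages satisfy $\tau_t=o(t)$.

**Assumption 2.** There are beliefs $\mu_1,\dots,\mu_n$, possibly different, such that $\frac1T\sum_{t\le T}\mathrm{TV}(\mu_{it},\mu_i)\to0$ for every $i$.

The following is our main result. It does not assume that any of the games has a potential.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $G=\Gamma(\mu_1,\dots,\mu_n)$ satisfies*
$$\omega(G)\le\frac{\kappa(G)}{12\sqrt n\,N(G)}, \tag{10}$$
*where the right side is read as $0$ if $N(G)=\infty$. Then the following hold along every run.*

*(i) $d(f_t,K(G))\to0$.*

*(ii) Suppose that $N(G)<\infty$ and $\kappa(G)>0$, as (10) forces when $\omega(G)>0$. Then $f_t$ converges to a single equilibrium $\sigma^*\in K(G)$. If also $\mathrm{TV}(\mu_{it},\mu_i)\to0$ for all $i$, then*
$$\|f_t-\sigma^*\|=O\Big(\max_{t/2\le s\le2t}e_s(G)\Big). \tag{11}$$

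*Proof:* See Appendix B. ∎

In the setting of [3] the limit is a potential game, so $\omega(G)=0$ and (10) holds, however degenerate the game is. Together with Remark 2, part (i) therefore recovers [3, Theorem 2]. For $\omega(G)=0$, part (i) is essentially known from [5], [6]. The new content is the range $\omega(G)>0$ and the rate (11).

With bounded ages and belief errors $O(1/t)$, the rate in (11) is $O(1/t)$. This is optimal whenever $\sigma^*$ is not pure, since the steps in (6) then have order $1/t$. Constants in $O(\cdot)$ may depend on the run.

Multiplying each agent's payoff by its own positive constant leaves the runs unchanged. It is therefore enough for (10) to hold after such a rescaling.

**Remark 2.** In [3] the network is fixed and strongly connected. Neighbors of $j$ use $w^i_{jj}=1$, and the other agents put fixed positive weights on their neighbors. The Markov chain that moves from $i$ to $l$ with probability $w^i_{jl}$ then reaches $j$ in a finite expected time $H^i=1+\sum_{l\ne j}w^i_{jl}H^l$. Induction gives $\tau^i_{jt}\le H^i$, so $\tau_t=O(1)$.

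## IV. Distributed Fictitious Play Near Regular Potential Games

We next show that (10) leaves room for disagreement in typical games. An equilibrium $z$ is *quasi-strict* if each agent's pure best responses to $z$ are exactly the actions in its support. Let $\mathcal T_z$ consist of the vectors in $\mathcal T$ that vanish outside the support of $z$.

The equilibrium is *regular* if it is quasi-strict and no nonzero $v\in\mathcal T_z$ satisfies $F'(z)v\perp\mathcal T_z$. A game is regular if all its equilibria are. This notion goes back to Harsanyi [13], and almost every potential game is regular [14].

### A. Convergence

Near a regular potential game, the beliefs need neither agree nor converge.

**Theorem 2.** *Let $\Gamma(\mu)$ be a regular potential game. There is $\delta_0>0$ with the following properties.*

*(i) If $\mathrm{TV}(\mu_i,\mu)\le\delta_0$ for all $i$, then $G=\Gamma(\mu_1,\dots,\mu_n)$ satisfies (10), with $N(G)<\infty$ and $\kappa(G)>0$. Thus, under Assumptions 1 and 2 with these limits, every run converges to a single equilibrium of $G$.*

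*(ii) If Assumption 1 holds and $\mathrm{TV}(\mu_{it},\mu)\le\delta_0$ for all $i$ and all large $t$, then along every run*
$$d\big(f_t,K(\Gamma_t)\big)=O\Big(\max_{t/2\le s\le2t}e_s(\Gamma_t)\Big). \tag{12}$$
*In particular, $d(f_t,K(\Gamma_t))\to0$ if $\mathrm{TV}(\mu_{i,t+1},\mu_{it})=o(1/t)$ for all $i$.*

*Proof:* See Appendix C. ∎

Part (ii) covers, for example, beliefs that oscillate forever like a small multiple of $\sin\log\log t$. The argument also gives a result for classical fictitious play, which has one state and $\tau_t=0$.

**Corollary 1.** *Every regular potential game has a neighborhood, in the space of all games of the same size, in which every run of classical fictitious play converges to a single Nash equilibrium at rate $O(1/t)$.*

*Proof:* See Appendix C. ∎

The tolerance $\delta_0$ depends on the game. After a small random perturbation, it can be bounded uniformly over all potential games.

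**Theorem 3.** *Let $U=1$, let $\Gamma(\mu)$ be any potential game, and let $0<b\le1$. Replace $u_i(a,\theta)$ by $u_i(a,\theta)+c_{ia_i}$, where $c$ is drawn once, uniformly from $[-b,b]^{nm}$. For each $\delta>0$, the conclusion of Theorem 2(i) holds with $\delta_0=\delta$ with probability at least*
$$1-C\sqrt\delta/b,$$
*where $C$ depends only on $n$ and $m$.*

*Proof:* See Appendix D. ∎

The perturbation changes only each agent's cost of its own actions and leaves the interactions intact. The event in the theorem covers all limit beliefs within $\delta$ of $\mu$ and all runs simultaneously.

## V. Examples

Two constructions show the limits of these results. Both use exact observation of all actions.

### A. A cycling game

Take $n=2$, actions modulo $3$, and $\Theta=\{\pm1,\pm2\}$. Both agents have the payoff
$$u(a,\pm1)=\pm\mathbf 1\{a_1=a_2\},\qquad u(a,\pm2)=\pm\mathbf 1\{a_2=a_1+1\}.$$
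Let $\mu$ be uniform. Agent $i$ holds the constant belief obtained from $\mu$ by moving mass $\delta\in(0,1/4]$ from $-i$ to $i$. The limit game is $2\delta$ times Shapley's game [15]: agent 1 wants to match, and agent 2 wants to be one ahead. A related example appears in [7].

At an equilibrium the supports satisfy $S_1\subseteq S_2\subseteq S_1+1$. Both are therefore full, and both strategies are uniform. This unique equilibrium is regular, so $\kappa>0$ by Lemma 6 in Appendix C. Both $\kappa$ and $\omega$ are proportional to $\delta$.

Start with both estimates equal to $\Psi(1)$, and let each agent keep its action while it remains optimal. The first two profiles are $(1,2)$ and $(2,2)$. Afterwards:

- At $(k,k)$, the largest action count of agent 2 increases. The next profile is $(k,k)$ or $(k,k+1)$.
- At $(k,k+1)$, the largest action count of agent 1 increases. The next profile is $(k,k+1)$ or $(k+1,k+1)$.

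Hence $\max_kf_{1t}(k)+\max_kf_{2t}(k)\ge1$ for $t\ge2$. This sum is $2/3$ at the equilibrium, so play stays away from it.

Thus arbitrarily small disagreement can destroy convergence. Moreover, the right side of (10) cannot be replaced by any $\varphi(\kappa)$ with $\varphi(\kappa)/\kappa\to\infty$ as $\kappa\to0$, even for $n=2$ and $N=1$.

### B. Two-agent games that are not regular

For two agents, Theorem 2(i) has a converse.

**Proposition 1.** *Let $G^0$ be a two-agent potential game that is not regular. There is a model with finitely many states, each defining a potential game, and a belief $\mu$ with $\Gamma(\mu)=G^0$, such that the following holds. For every $\delta>0$ there are beliefs $\mu_{it}\to\mu_i$ with $\mathrm{TV}(\mu_i,\mu)\le\delta$, and a run without ties, for which $f_t$ does not converge.*

*Proof:* See Appendix E. ∎

## VI. Conclusion

Distributed fictitious play can reach an exact equilibrium although the agents never agree on the state. A sufficient condition is that the curl of the limit game is small relative to its sharpness. This includes every potential game and a neighborhood of every regular one. We have shown that the dependence on sharpness in (10) has the right order. We have not determined whether the factor $N(G)$ is necessary, or whether the exponent $1/2$ in Theorem 3 is optimal.

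## Appendix A: Definitions and Intermediate Results

Fix a game $G$ with $\|G\|_\infty\le U$. Define the total regret of the actions played at time $t$ by
$$R_t(G)=\gamma(f_t)-\langle F(f_t),\Psi(a_t)-f_t\rangle=\sum_i\Big[\max_kG_i(k,f_{-it})-G_i(a_{it},f_{-it})\Big].$$

**Lemma 1.** *For $t\ge2$ we have $R_t(G)\le Ce_t(G)$, where $C$ depends only on $n$ and $U$.*

*Proof:* By (6),
$$t(\nu^l_{jt}-f_{j,t+1})=(t-1)(\nu^l_{jt}-f_{jt})+\nu^l_{jt}-\Psi(a_{jt}).$$
Induction using (8) gives $(t-1)\|\nu^i_{jt}-f_{jt}\|_1\le2\tau^i_{jt}$. The objective in (7) therefore differs from $G_i(k,f_{-it})$ by at most $\|\Gamma_t-G\|_\infty+4nU\tau_t/t$. Each agent's regret is at most twice this amount. ∎

For $z,x\in X$, define the line integral
$$I(z,x)=\int_0^1\langle F(z+s(x-z)),x-z\rangle\,ds=-I(x,z).$$
The next lemma is a quantitative form of the Poincaré lemma. We abbreviate $\omega=\omega(G)$, and likewise $\kappa$, $K$ and $N$.

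**Lemma 2.** *For $x,y,z\in X$ and $v\in\mathcal T$,*
$$|\langle\nabla_xI(z,x)-F(x),v\rangle|\le\tfrac\omega2\|x-z\|\,\|v\|, \tag{13}$$
$$|I(z,x)+I(x,y)+I(y,z)|\le\tfrac\omega2\|x-z\|\,\|y-x\|. \tag{14}$$
*By symmetry, any two sides of the triangle may be used in (14).*

*Proof:* Put $x_s=z+s(x-z)$. Differentiate $I$ under the integral, and subtract the identity $\langle F(x),v\rangle=\int_0^1\frac{d}{ds}[s\langle F(x_s),v\rangle]\,ds$. This gives
$$\langle\nabla_xI(z,x)-F(x),v\rangle=\int_0^1s\,\Omega_{x_s}(v,x-z)\,ds,$$
which proves (13).

Now take $v=y-x$ and integrate this identity over the points $x+hv$, $0\le h\le1$. The left side becomes $I(z,y)-I(z,x)-I(x,y)$. On the right, antisymmetry gives $\Omega(v,x+hv-z)=\Omega(v,x-z)$. This proves (14). ∎

We also use the following standard facts about semialgebraic sets and maps [16].

- **(S1)** A semialgebraic set has finitely many connected components. Two points of one component are joined within it by a continuous path that is differentiable except at finitely many points.
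- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** Almost every point in the domain of a semialgebraic map is an interior point at which the map is differentiable.
- **(S4)** In a semialgebraic family of subsets of $\mathbb R$, the number of components is uniformly bounded. In a semialgebraic family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is continuous and monotone.

## Appendix B: Proof of Theorem 1

We first construct a substitute for the potential. Its additive constants come from maximizing over chains, a device borrowed from Rockafellar's treatment of cyclically monotone maps [17].

**Lemma 3.** *If $G$ satisfies (10), there is a continuous $V:X\to\mathbb R$ such that $V(K)$ is finite and, for all $x,y\in X$ and $h\in[0,1]$,*
$$V(x+h(y-x))-V(x)\ge h\big(\langle F(x),y-x\rangle-\tfrac12\gamma(x)\big)-Ch^2. \tag{15}$$

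*Proof:* Suppose first that $\omega=0$. Take $V=I(z_0,\cdot)$ for any $z_0\in X$. Then (13) and Taylor's formula give (15). If $\xi$ is a path in $K$, then $\langle F(\xi(s)),\xi(s')-\xi(s)\rangle\le0$ for $s'$ on both sides of $s$. Hence $(V\circ\xi)'(s)=\langle F(\xi(s)),\xi'(s)\rangle=0$ at every interior point of differentiability. By (S1), $V(K)$ is finite.

Now suppose that $\omega>0$, so that $N<\infty$. Put $\lambda=\omega N/8$ and $M=3\omega(N+1)/8$.

*Step 1: cycles of equilibria.* Let $z_0,\dots,z_k=z_0$ be points of $K$ with $k\le N$. Write $\ell_j=\|z_{j+1}-z_j\|$, $s_j=\sum_{l<j}\ell_l$ and $L=s_k$. Sum (14) over the triangles $(z_0,z_j,z_{j+1})$. The integrals along the diagonals cancel. Since $\|z_j-z_0\|\le s_j$ and $\|z_{j+1}-z_0\|\le L-s_{j+1}$,
$$\sum_jI(z_j,z_{j+1})\le\frac\omega2\sum_j\ell_j\min(s_j,L-s_{j+1})\le\frac\omega2\int_0^L\min(s,L-s)\,ds=\frac{\omega L^2}8.$$
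By the Cauchy–Schwarz inequality, this is at most $\lambda\sum_j\ell_j^2$.

Give the edge $z\to z'$ of the complete directed graph on $K$ the weight $I(z,z')-\lambda\|z'-z\|^2$. We have shown that no simple cycle has positive weight. So there is a largest weight $W_z$ among walks ending at $z$, with the empty walk allowed. Appending an edge gives
$$W_{z'}\ge W_z+I(z,z')-\lambda\|z'-z\|^2\qquad(z,z'\in K). \tag{16}$$
Define
$$V_z(x)=W_z+I(z,x)-M\|x-z\|^2,\qquad V=\max_{z\in K}V_z.$$

*Step 2: a maximizing equilibrium is close to $x$.* Let $z$ attain the maximum at $x$, and let $z'$ be an equilibrium nearest to $x$. Put $r=\|x-z\|$ and $d=\|x-z'\|$. By (16) and (14),
$$\begin{aligned}0\le V_z(x)-V_{z'}(x)&\le I(z',z)+I(z,x)+I(x,z')+\lambda(r+d)^2-M(r^2-d^2)\\&\le\tfrac\omega2rd+\lambda(r+d)^2-M(r^2-d^2)\\&\le\tfrac M3(r+d)^2-M(r^2-d^2).\end{aligned}$$
Thus $3(r-d)\le r+d$, that is, $r\le2d$.

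*Step 3: ascent.* By (13), Step 2 and (10),
$$|\langle\nabla V_z(x)-F(x),y-x\rangle|\le\Big(\frac\omega2+2M\Big)2dD=\frac{3N+5}2\,\omega dD\le4N\omega dD\le\frac{\kappa d}2\le\frac{\gamma(x)}2.$$
We have $V\ge V_z$ everywhere, with equality at $x$. Taylor's formula for the polynomial $V_z$ now gives (15). ∎

The next lemma turns ascent into convergence. Its proof is a quantitative version of the Lyapunov arguments of [1], [7], [18].

**Lemma 4.** *Let $G$ satisfy (10). For each $\beta>0$ there is $\eta>0$, depending only on $G$, $U$ and $\beta$, with the following property. Every run with $\limsup_T\frac1T\sum_{t\le T}e_t(G)\le\eta$ has $\gamma(f_t)<\beta$ for all large $t$.*

*Proof:* Put $v_t=V(f_t)$. By Lemmas 1 and 3, there is $C_0$ such that
$$v_{t+1}-v_t\ge\frac{\gamma(f_t)/2-C_0e_t(G)}t\qquad(t\ge2).$$
Let $\eta'=3C_0\eta$. For large $T$ we have $C_0\sum_{t=T}^{2T}e_t(G)/t\le\eta'$, and therefore
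$$v_t\ge v_T-\eta'\qquad(T\le t\le2T). \tag{17}$$

The function $\gamma$ is Lipschitz, and $\|f_t-f_T\|\le D(t-T)/T$. So there is $\alpha\in(0,1/2]$, depending only on $G$ and $\beta$, such that $\gamma(f_T)\ge\beta$ implies $\gamma(f_t)\ge\beta/2$ for $T\le t\le(1+\alpha)T$. With $g(\beta)=\frac\beta4\log(1+\alpha)$, we obtain for large $T$
$$\gamma(f_T)\ge\beta\quad\Longrightarrow\quad v_{2T}\ge v_T+g(\beta)-\eta'. \tag{18}$$

Let $k=|V(K)|$ and $\zeta=g(\beta)/(8(k+1))$. By compactness, there is $\beta'>0$ such that $\gamma(x)\ge\beta'$ whenever $d(V(x),V(K))\ge\zeta$. Choose $\eta$ so that $\eta'\le\min\{\zeta/2,g(\beta')\}$. We claim that
$$\limsup v_t-\liminf v_t\le3(k+1)\zeta. \tag{19}$$

Suppose not. Then some interval $[p,p+\zeta]$ lies strictly between these limits and at distance at least $\zeta$ from $V(K)$. Take a large $T$ with $v_T\ge p+\zeta/2$. If $v_T\le p+\zeta$, then (18) with $\beta'$ gives $v_{2T}\ge v_T$. If $v_T>p+\zeta$, then (17) gives $v_{2T}\ge p+\zeta/2$. By induction, $v_{2^jT}\ge p+\zeta/2$ for all $j$. Now (17) gives $v_t\ge p$ for all $t\ge T$, contradicting $\liminf v_t<p$.

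Finally, if $\gamma(f_T)\ge\beta$ infinitely often, then by (18) the left side of (19) is at least $8(k+1)\zeta-\zeta/2$. This is impossible. ∎

For the rates we need a local estimate. Given $z\in K$, let $p(x)=\langle F(z),z-x\rangle$. This affine function is nonnegative on $X$ and vanishes at profiles of best responses to $z$.

**Lemma 5.** *For each $\kappa_0>0$ there are $r_0>0$ and $C$, depending only on $n,m,U,\kappa_0$, with the following property. Let $\omega(G)D\le\kappa_0$, $z\in K(G)$, $t\ge4$ and $d_s=\|f_s-z\|$. Suppose that for every integer $s\in[t/2,2t]$,*
$$d_s\le r_0,\qquad\gamma(f_s)\ge\kappa_0d_s,\qquad e_s(G)+p(f_s)\le\varepsilon.$$
*Then $d_t\le C\varepsilon$.*

*Proof:* Let $J$ be the set of these integers, and put $q_s=I(z,f_s)+p(f_s)$. The linear terms cancel, so $|q_s|\le B^2d_s^2$ for some $B=B(n,m,U)>0$.

By (6), $p(f_{s+1})-p(f_s)\ge-p(f_s)/s$. Combining this with (13), Taylor's formula and Lemma 1 gives, for $s\in J$,
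$$q_{s+1}-q_s\ge\frac{\gamma(f_s)-\omega Dd_s/2-C_1\varepsilon}s\ge\frac{\kappa_0d_s/2-C_1\varepsilon}s,$$
where $C_1=C_1(n,m,U)$.

Set $E=\max\{4C_1/\kappa_0,D\}\,\varepsilon$. Since $\varepsilon\ge1/s$, we have $|d_{s+1}-d_s|\le D/s\le E$ on $J$. Call $s\in J$ *far* if $d_s>E$. At a far time, $d_{s+1}\le2d_s$ and $q_{s+1}-q_s\ge\kappa_0d_s/(4s)$. So $\psi_s=\operatorname{sgn}(q_s)\sqrt{|q_s|}$ satisfies
$$\psi_{s+1}-\psi_s\ge\frac{q_{s+1}-q_s}{\sqrt{|q_s|}+\sqrt{|q_{s+1}|}}\ge\frac{\kappa_0}{12Bs}.$$

If $t$ is not far, we are done. Otherwise let $[s_1,s_2]$ be the maximal interval of far times containing $t$. Summing the last inequality gives
$$\Sigma:=\sum_{s=s_1}^{s_2}\frac1s\le\frac{12B^2}{\kappa_0}\,(d_{s_1}+d_{s_2+1}). \tag{20}$$
Take $r_0=\kappa_0/(100B^2)$. Since $d_{s_1}+d_{s_2+1}\le3r_0$, we get $\Sigma<1/2$. The sums of $1/s$ over $[t/2,t]$ and over $[t,2t]$ are each at least $1/2$. Hence $s_1-1$ and $s_2+1$ belong to $J$ and are not far.

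It follows that $d_{s_1}\le2E$ and $d_{s_2+1}\le E$. Applying (20) again gives $\Sigma\le36B^2E/\kappa_0$. Therefore $d_t\le d_{s_2+1}+D\Sigma\le C\varepsilon$. ∎

*Proof of Theorem 1:* Assumptions 1 and 2 give $\frac1T\sum_{t\le T}e_t(G)\to0$. By Lemma 4, $\gamma(f_t)\to0$, and compactness gives (i). If $K$ is finite, then $f_t$ converges to one point $z\in K$, because its steps tend to zero.

Under the further hypotheses of (ii), $e_t(G)\to0$, so $R_t(G)\to0$. Since $f_t\to z$, all actions played after some time are best responses to $z$. Thus $(s-1)p(f_s)=\sum_{k<s}p(\Psi(a_k))$ is bounded, and $p(f_s)=O(1/s)$.

For large $s$, the equilibrium nearest to $f_s$ is $z$, so $\gamma(f_s)\ge\kappa\|f_s-z\|$. Also $\omega D\le\kappa$ by (10). Lemma 5 with $\kappa_0=\kappa$ gives (11). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

We quantify regularity by recording the probabilities of used actions together with the regrets of unused ones, in the spirit of [19].

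Let $S=(S_1,\dots,S_n)$ be a tuple of nonempty subsets of $\mathcal A$, and set
$$P_S=\Big\{y\in\mathbb R_{\ge0}^{nm}:\sum_{k\in S_i}y_{ik}=1\text{ for all }i\Big\}.$$
Write $y=x+r$, where $x\in X$ is supported on $S$ and $r$ is supported off $S$. With $\Pi$ the orthogonal projection onto $\mathcal T$, define
$$\Phi_S(y)=\Pi\big(F(x)+r\big).$$
Both $P_S$ and $\mathcal T$ have dimension $n(m-1)$. The derivative $\Phi_S'$ is taken along the affine hull of $P_S$.

We have $\Phi_S(y)=0$ exactly when all actions in $S$ are best responses to $x$ and $r$ lists the regrets of the others. In that case $x$ is an equilibrium, and every equilibrium arises in this way. Comparing a coordinate outside $S_i$ with one inside it also shows that
$$\|G\|_\infty\le2,\quad\|\Phi_S(y)\|\le1\quad\Longrightarrow\quad\max_{i,k}y_{ik}\le6. \tag{21}$$

For $0<\rho\le1$, call $G$ *$\rho$-regular* if for all $S$ and $y\in P_S$,
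$$\|\Phi_S(y)\|\le\rho\quad\Longrightarrow\quad\min_{i,k}y_{ik}\ge\rho\ \text{ and }\ \sigma_{\min}(\Phi_S'(y))\ge\rho.$$

**Lemma 6.** *Consider games with payoffs bounded by $2$ in absolute value.*

*(a) Every regular game is $\rho$-regular for some $\rho$.*

*(b) There is $c_0=c_0(n,m)>0$ such that, if $G^0$ is $\rho$-regular and $\|G-G^0\|_\infty\le c_0\rho$, then $N(G)\le(2n)^{nm}$, $\kappa(G)\ge c_0\rho^2$, and distinct equilibria of $G$ are at least $c_0\rho$ apart.*

*Proof:* (a) At a zero $y=x+r$ of $\Phi_S$, quasi-strictness implies that $S$ is the support of $x$ and that all coordinates of $y$ are positive.

A kernel vector of $\Phi_S'(y)$ has the form $v+r'$, where $v\in\mathcal T_x$, $r'$ is supported off $S$, and $F'(x)v+r'$ is constant on each agent's block. Then $F'(x)v\perp\mathcal T_x$, so $v=0$ by regularity, and hence $r'=0$. Thus $\Phi'_S$ is invertible at every zero. Compactness, using (21), gives the claim.

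(b) Passing from $G^0$ to $G$ changes $\Phi_S$ and $\Phi_S'$ by at most $C\|G-G^0\|_\infty$. So $G$ is $(\rho/2)$-regular if $c_0$ is small. It is therefore enough to prove the bounds for a $\rho$-regular $G$.

*Number of equilibria.* The zeros of $\Phi_S$ in $P_S$ are nondegenerate solutions of $n(m-1)$ polynomial equations of degree at most $n$. By Bézout's theorem there are at most $n^{nm}$ of them. There are at most $2^{nm}$ choices of $S$.

*Separation.* Equilibria with different supports differ by at least $\rho$ in some coordinate. Let $x\ne x'$ be equilibria with the same support $S$, corresponding to zeros $y,y'$. Since $\Phi_S$ is affine in $r$, Taylor's formula gives
$$\rho\|x'-x\|\le\|\Phi_S'(y)(y'-y)\|\le C\|x'-x\|^2.$$
So $\|x'-x\|\ge\rho/C$.

*Sharpness.* Fix $x\in X$ and put $r_{ik}=\max_lF_{il}(x)-F_{ik}(x)$. Then $\Pi(F(x)+r)=0$ and $\gamma:=\gamma(x)=\sum_{i,k}x_{ik}r_{ik}$. Define
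$$S_i=\{k:x_{ik}\ge r_{ik}\},\qquad h=\sum_{i,k}\min(x_{ik},r_{ik})\le\sqrt{nm\gamma}.$$
Each $S_i$ contains the best responses and is therefore nonempty.

Move the mass of each $x_i$ outside $S_i$ to one action in $S_i$, obtaining $x'$. Set the entries of $r$ on $S$ to zero, obtaining $r'$. Then $y=x'+r'\in P_S$, and for some $L=L(n,m)\ge2$,
$$\|x-x'\|\le2h,\qquad\|\Phi_S(y)\|\le Lh,\qquad y_{ik}\le\max(x_{ik},r_{ik})+h.$$

If $L\sqrt{nm\gamma}>\rho$, then $\gamma\ge\rho^2d(x,K)/(L^2nmD)$, as required.

Otherwise $\|\Phi_S(y)\|\le\rho$ and $h\le\rho/2$. All $y_{ik}$ are then at least $\rho$, so $\max(x_{ik},r_{ik})\ge\rho/2$. This gives $\gamma\ge h\rho/2$. Starting from $\xi(0)=y$, solve
$$\dot\xi(s)=-\Phi_S'(\xi(s))^{-1}\Phi_S(y).$$
Along the solution, $\Phi_S(\xi(s))=(1-s)\Phi_S(y)$. By $\rho$-regularity, its coordinates stay at least $\rho$ and the inverse has norm at most $1/\rho$. The solution thus extends to $s=1$, where it reaches a zero of $\Phi_S$. Consequently
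$$d(x,K)\le2h+Lh/\rho\le2Lh/\rho\le4L\gamma/\rho^2.$$
This proves the sharpness bound. ∎

Combining Lemma 6(b) with (5) gives a constant $c_1=c_1(n,m)>0$ with the following property:

**(P)** *If $U\le2$ and $\Gamma(\mu)$ is a $\rho$-regular potential game, then the conclusion of Theorem 2(i) holds for every $\delta_0\le c_1\rho^2$.*

*Proof of Theorem 2:* Rescale the payoffs so that $U=1$, and write $G^0=\Gamma(\mu)$. Part (i) follows from Lemma 6(a) and (P).

For (ii), Lemma 6 gives $\kappa_0,s_0>0$ such that every game near $G^0$ has sharpness at least $\kappa_0$ and equilibria at least $s_0$ apart. Take $r_0$ from Lemma 5. Choose $r>0$ so small that:

1. $2r\le\min\{r_0,s_0/2\}$;
2. $r$ is less than every positive coordinate of every equilibrium of $G^0$;
3. at profiles within $r$ of any $z^0\in K(G^0)$, each action outside the support of $z^0$ has regret greater than $r$ in $G^0$.

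The third requirement can be met by quasi-strictness.

We have $e_t(G^0)\le2\delta_0+o(1)$. Apply Lemma 1, and Lemma 4 with $\beta=\kappa_0r$, to $G^0$. After decreasing $\delta_0$, independently of the run, we get $d(f_t,K(G^0))<r$ and $R_t(G^0)\le r$ for all large $t$. The steps of $f_t$ tend to zero. So from some time $t_0$ on, $f_t$ stays within $r$ of one equilibrium $z^0$ of $G^0$, and only actions in the support of $z^0$ are played.

Decrease $\delta_0$ further so that $4n\delta_0\le\kappa_0r$ and $4mnD\delta_0\le\kappa_0$. Fix a large $t$ and let $G=\Gamma_t$. Then $\omega(G)D\le\kappa_0$ by (5). The Nash gap of $z^0$ in $G$ is at most $4n\delta_0$, so some $z\in K(G)$ lies within $r$ of $z^0$.

For $s\ge t_0$ we have $\|f_s-z\|\le2r$. Hence $z$ is a nearest equilibrium of $G$ to $f_s$, and $\gamma(f_s)\ge\kappa_0\|f_s-z\|$. The support of $z$ contains that of $z^0$, so $p(\Psi(a_s))=0$ for $s\ge t_0$. Since $p\le2n$, this gives $p(f_s)\le2nt_0/(s-1)$, uniformly in $t$. Lemma 5 now yields (12).

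If the belief increments are $o(1/t)$, their sum over $[t/2,2t]$ tends to zero. This proves the last assertion. ∎

*Proof of Corollary 1:* Rescale the given game so that its payoffs are bounded by $1$. By Lemma 6 and (4), every sufficiently close game $G$ satisfies (10), with $N(G)<\infty$ and $\kappa(G)>0$. Apply Theorem 1(ii) with one state and $\tau_t=0$, so that $e_t(G)=1/t$. ∎

## Appendix D: Proof of Theorem 3

The argument is an instance of Yomdin's quantitative Sard principle [20], and we give the details. Error bounds under random perturbation are studied for zero-sum games in [21], and random action costs are used for equilibrium computation in [22].

Let $G^c$ be the perturbed version of $\Gamma(\mu)$. It is a potential game with payoffs bounded by $2$. We show that
$$\Pr[G^c\text{ is not }\rho\text{-regular}]\le C\rho/b\qquad(0<\rho\le b/2). \tag{22}$$
The theorem follows from (P) with $\rho=\sqrt{\delta/c_1}$. If this value exceeds $b/2$, the asserted bound is trivial for large $C$. All constants below depend only on $n$ and $m$.

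Identify $\mathcal T$ isometrically with $\mathbb R^q$, where $q=n(m-1)$. Let $\Phi_S$ be the map of the unperturbed game. The map of $G^c$ is $\Phi_S+\Pi c$, which has the same derivative. Fix $S$, let $P=\{y\in P_S:\max_{i,k}y_{ik}\le6\}$, and put
$$Y_1=\Phi_S\big(\{y\in P:\min_{i,k}y_{ik}=0\}\big),\qquad Y_2=\Phi_S\big(\{y\in P:\sigma_{\min}(\Phi_S'(y))\le\rho\}\big).$$

A point of $P$ with a coordinate below $\rho$ is within $2\rho$ of a point of $P$ with a zero coordinate. So by (21), if $\rho$-regularity of $G^c$ fails for this $S$, then $-\Pi c$ lies within $C\rho$ of
$$Y=(Y_1\cup Y_2)\cap Q,$$
where $Q$ is a cube of side $Cb$ centered at the origin. These sets form semialgebraic families in the payoffs, $\rho$ and $b$. The bounds in (S4) are therefore uniform.

The set $Y_1$ has volume zero, being a polynomial image of a set of dimension less than $q$. By (S2), choose a map $\xi:Y_2\to P$, semialgebraic also in the parameters, with
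$$\Phi_S(\xi(w))=w,\qquad\sigma_{\min}\big(\Phi_S'(\xi(w))\big)\le\rho.$$
By (S3) and the chain rule, $\|\xi'(w)\|\ge1/\rho$ for almost every $w\in Y_2$. On each line parallel to a coordinate axis, each component $\xi_l$ takes values in $[0,6]$ and has a bounded number of monotone pieces. Fubini's theorem gives
$$\frac{\operatorname{vol}(Y_2\cap Q)}\rho\le\sum_{j,l}\int_{Y_2\cap Q}|\partial_j\xi_l|\le Cb^{q-1}.$$
Thus $\operatorname{vol}(Y)\le C\rho b^{q-1}$.

Now thicken $Y$ by an interval $[-C\rho,C\rho]$ in each coordinate direction in turn. At each step, by (S4), lines in the current direction meet the current set in a bounded number of components. Each step therefore adds volume at most $C\rho b^{q-1}$. So the $C\rho$-neighborhood of $Y$ also has volume at most $C\rho b^{q-1}$.

The fibers of $\Pi$ meet $[-b,b]^{nm}$ in sets of $n$-dimensional volume at most $Cb^n$. Hence $\Pi c$ has density at most $Cb^{-q}$. A union bound over $S$ proves (22). ∎

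## Appendix E: Proof of Proposition 1

Let $\Lambda=4\|G^0\|_\infty+6$, $\Theta=\{-\Lambda,\Lambda\}^{\mathcal A^2}$ and $u_i(a,\theta)=G^0_i(a)+\theta(a)$. Each state defines a potential game. For $\phi\in[-\Lambda,\Lambda]^{\mathcal A^2}$, let $\mu^\phi$ be the product distribution with mean $\phi$. It depends continuously on $\phi$. Take $\mu=\mu^0$.

*A nearby game with a segment of equilibria.* Let $z$ be an equilibrium of $G^0$ that is not regular. We first find sets $S_1,S_2$, each lying between that agent's support and its set of best responses to $z$, with the following property. For some agent $j$ there is a nonzero vector $v$, supported on $S_j$ and summing to zero, such that the other agent's payoff $G^0_i(k,v)$ is the same for all $k\in S_i$.

If $z$ is quasi-strict, take the supports, and let $v$ be a nonzero block of a vector violating regularity. Otherwise we can arrange $|S_1|\ne|S_2|$, by taking the supports and adding one unused best response if necessary. Choose $j$ with the larger set. Then $v$ exists because there are $|S_j|-1$ free variables and only $|S_i|-1$ equations.

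Choose $z'$ close to $z$ with supports exactly $S_1,S_2$. Add small own-action terms to $G^0$ so that the best responses to $z'$ are exactly $S_1,S_2$, and call the resulting game $G$. Moving $z'_j$ slightly along $v$ preserves both best-response sets. So $G$ has a nontrivial segment $Z$ of equilibria on which these sets are constant. We can take $G$ close enough to $G^0$ that $\|G-G^0\|_\infty\le1$ and $\mu_i:=\mu^{G_i-G^0_i}$ is within $\delta$ of $\mu$.

*A run that oscillates along the segment.* Divide time into blocks ending at the times $l!$, $l\ge1$, and assign the two endpoints of $Z$ to alternate blocks. Within each block, choose actions in $S_1\times S_2$ whose counts after $k$ stages differ by a bounded amount from $k$ times the assigned endpoint. Then $d(f_t,Z)\to0$, and both endpoints are limit points of $f_t$. In particular, $R_t(G)\to0$.

Set $\mu_{it}=\mu^{\phi_{it}}$, where
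$$\phi_{it}(a)=G_i(a)-G^0_i(a)+\big(R_t(G)+1/t\big)\mathbf 1\{a_i=a_{it}\}.$$
Since $R_t(G)\le4\|G\|_\infty$, we have $|\phi_{it}|\le\Lambda$. Moreover $\mu_{it}\to\mu_i$. With exact estimates, $a_{it}$ is the unique maximizer in (7) at every time. The chosen sequence is therefore a run without ties whose empirical frequencies do not converge. ∎
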